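# Destination-to-Source Feedback Increases the Capacity of Every White-Noise Gaussian Relay Channel with Nonzero Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The capacity of the Gaussian relay channel is unknown when the destination's output is fed back only to the source. We study the real, full-duplex, three-terminal channel with independent white noises and noiseless feedback. We prove that this feedback strictly increases capacity whenever all three gains are nonzero, and that it brings capacity within 0.1 bit of the cut-set bound. Both results follow from a nonlinear Schalkwijk–Kailath scheme in which the source quantizes its state and transmits the quantization error, rotated according to the quantization index. We then treat the variant in which the relay reaches the destination over a noiseless digital link whose output is also fed back. For this variant we derive a closed-form upper bound that determines the feedback capacity to within 8%, and to within 0.056 bit, for all positive parameters. We also find that capacity exactly for link rates below an explicit positive threshold, and obtain exact leading terms in three limits.

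## I. Introduction

Feedback does not increase the capacity of a white Gaussian point-to-point channel, although it allows capacity to be reached by the simple linear scheme of Schalkwijk and Kailath (SK) [1]. When the noise has memory, feedback can increase capacity, and schemes of the SK type remain central [2], [3].

The relay channel was introduced in [4]. Cover and El Gamal [5] established the cut-set bound and the decode-and-forward and compress-and-forward rates. For the real Gaussian channel without feedback, these determine capacity to within half a bit [6]. The cut-set bound was shown to be loose for a relay with a digital link in [7], [8]. El Gamal, Gohari and Nair [9] proved a stronger upper bound that also covers the full-duplex channel.

If the destination's output is fed back to the relay, the cut-set bound is achievable [5]. Feedback to the source alone is much less well understood. Achievable rates with partial feedback were developed in [10], [11], [13]. Bross and Wigger [11] combined an SK scheme with an amplify-and-forward relay. Agrawal, Love and Balakrishnan [12] extended this to filter-and-forward relays and to noise with memory. These schemes can beat the known rates without feedback. That does not by itself show that capacity increases, since capacity without feedback is also unknown.

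In this work we settle that question for independent white noises, noiseless feedback and nonzero gains.

1. Destination-to-source feedback always strictly increases the capacity of the full-duplex channel (Theorem 3).
2. With this feedback, capacity is always within 0.1 bit of the cut-set bound (Theorem 4). Additional feedback to the relay is therefore worth less than 0.1 bit.
3. For a relay with a digital link, we determine the feedback capacity to within 8%, find it exactly for small link rates, and identify precisely when feedback helps (Theorems 2 and 5).

In a linear SK scheme, the relay can predict part of the next transmission, and the power spent on that part is wasted. Our source applies a rotation that depends on a quantization index. The predictable part then acts as a codeword for that index, even though the source does not know the relay's prediction. The relay can decode the index even when its channel is weaker than the destination's.

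Several ingredients come from earlier work. Transmitting a quantization error underlies modulo-lattice modulation [14] and the modulo-SK schemes of [15], which also interlace two recursions. Decoding a quantization index from an analog transmission is the principle of hybrid coding [16]. Decoding another terminal's codeword through feedback in order to cooperate with it goes back to [17]. We implement our quantizers with the Poisson construction of [18], [19]. Our converse combines the entropy expansion used in [9] with an extension of a coupling of Bai, Wu and Özgür [20].

Section II describes the two models. Section III gives the coding scheme, and Section IV gives the upper bounds. Section V compares them to prove the main results, and Section VI concludes.

### Notation

Vectors and matrices are in boldface. We write $y^k=(y[1],\dots,y[k])$ and $y_k^n=(y[k],\dots,y[n])$. Logarithms are natural unless bits are specified, and rates are per real channel use.

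*Definition 1:* Let $C(r)=\frac12\log(1+r)$. The *effective SNR* of a rate $R$ is the number $r$ with $C(r)=R$.

*Definition 2:* We write $h$ for differential entropy minus $\frac12\log(2\pi e)$ per coordinate. Thus $h$ vanishes on standard Gaussian vectors, and $h(X)\le\frac12\log\mathbb E X^2$ for a scalar $X$.

*Definition 3:* Fix $\epsilon>0$ and centered jointly Gaussian variables $(\xi;\zeta)$, where $\xi$ is scalar and $\zeta$ has one or two components. Let $\boldsymbol\xi$ and $\boldsymbol\zeta$ be corresponding vectors in $\mathbb R^n$. We say that $\boldsymbol\xi$ *matches* $\boldsymbol\zeta$ if the squared cosine of the angle between $\boldsymbol\xi$ and the span of $\boldsymbol\zeta$ is at least $1-e^{-2(I(\xi;\zeta)-\epsilon)}$.

By the law of large numbers, vectors formed from $n$ independent copies of $(\xi;\zeta)$ match with probability tending to one. By the formula for the area of a spherical cap, a spherically symmetric vector independent of $\boldsymbol\zeta$ matches with probability at most
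$$e^{-n(I(\xi;\zeta)-\epsilon)+o(n)}.\tag{1}$$

## II. Mathematical Formulation

### A. Three-Terminal Relay

The relay and the destination receive
$$u[k]=\sqrt a\,x[k]+w[k],\qquad y[k]=\sqrt g\,x[k]+\sqrt b\,v[k]+z[k],\tag{2}$$
where $a,b,g>0$ and all noise samples are independent $\mathcal N(0,1)$ variables. The source input $x[k]$ is a function of a uniform message $m$ and of $y^{k-1}$. The relay input $v[k]$ is an arbitrary function of $u^{k-1}$. Each input has expected average power at most one, and the average error probability must tend to zero. Up to normalization, this is the three-terminal model of [12] with white noise and an unrestricted relay.

Let $r_{\rm FB}$ and $r_0$ be the effective SNRs of the capacities with and without feedback. For $\rho\in[0,1]$, put
$$\alpha=(1-\rho^2)a,\qquad \gamma=(1-\rho^2)g,\qquad \kappa=\rho\sqrt{g/b},$$
$$Q_\rho=g+b+2\rho\sqrt{gb}=\gamma+b(1+\kappa)^2.\tag{3}$$
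The cut-set bound holds with feedback [5] and reads
$$r_{\rm FB}\le r_{\rm CS}=\max_{0\le\rho\le1}\min\{Q_\rho,\ \alpha+\gamma\}.$$

### B. Relay with a Digital Link

In the second model, also called the primitive relay channel, $u[k]$ is unchanged and $y[k]=\sqrt g\,x[k]+z[k]$. The destination also receives, without noise, a symbol $d[k]$ computed by the relay from $u^{k-1}$. The sequence $d^n$ takes at most $e^{nR_0}$ values, where $R_0>0$. With feedback, $x[k]$ is a function of $(m,y^{k-1},d^{k-1})$.

We denote the effective SNRs with and without feedback by $r^{\rm d}_{\rm FB}$ and $r^{\rm d}_0$. For this model we set $\alpha=a$ and $\gamma=g$, and define $Q>g$ by
$$C(Q)=C(g)+R_0.$$

## III. Coding with Channel Output Feedback

The scheme has a parameter $\eta\in(0,1)$. For $\alpha,\gamma>0$, put
$$s=1-\eta,\qquad P=1+\alpha,\qquad A=P+\gamma s,$$
$$\theta=\frac{\alpha s}{\alpha+\eta},\qquad \Delta=\frac{\alpha\big(s^2-\eta(\alpha+\eta)\big)-\gamma\eta s^2}{P\eta}.\tag{4}$$
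The relay will send information to the source, through the destination and the feedback link, at rate $C(\beta)$. We require $\beta>0$ and
$$\beta\left(A-\frac1{1+\beta}\right)>\theta\Delta.\tag{5}$$

The function $\Delta$ tends to $+\infty$ as $\eta\to0$ and is negative at $\eta=1/2$. Let $\eta_0$ be its smallest positive zero, so that $\eta_0<1/2$. From (4), $\Delta\ge0$ implies $\gamma\eta<\alpha$.

### A. A Scalar Gaussian Recursion

Assume $\Delta>0$. Since $s^2-\eta(\alpha+\eta)=s-P\eta$, we have $P\eta<1$. Define
$$\nu=\frac{sP\eta}{1-P\eta},\qquad V=\frac{P(\alpha+\eta)}A,\qquad \sigma^2=\frac s{1+\alpha\eta}<1.$$
Substitution gives
$$s+\nu=\frac s{1-P\eta}>1,\qquad \lambda:=\frac1\nu-\frac1V=\frac{\theta\Delta}{\alpha s^2}>0.\tag{6}$$

All variables below are centered and jointly Gaussian. The noises $W,W^+,Z$ are fresh standard Gaussians, and each test channel uses fresh noise.

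The recursion starts from $S=S^\circ+\sigma\Theta$, where $S^\circ$ and $\Theta$ are independent with variances $1-\sigma^2$ and $1$. Put $U=\sqrt\alpha S+W$ and $\hat S=\mathbb E[S\mid S^\circ,U]$. Since $\sigma^{-2}+\alpha=P/s$,
$$\operatorname{Var}S=1,\qquad S-\hat S\text{ is independent of }\hat S,\qquad \operatorname{Var}(S-\hat S)=s/P.\tag{7}$$
Here $S$ is the source's signal and $\hat S$ is the relay's estimate of it. Given a pair satisfying (7), one step proceeds as follows.

1. The relay forms $T=P\hat S/\sqrt A$, which has variance $V$. A test channel produces $\hat T$ from $T$ such that $G=T-\hat T$ is independent of $\hat T$ and has variance $\nu$.
2. The source forms
$$F=\frac{PS-s\sqrt\gamma\,Z}{\sqrt A}-\hat T.\tag{8}$$
Then $F-G$ is independent of $G$ and has variance $(Ps+\gamma s^2)/A=s$.
3. A test channel produces $\hat F$ from $F$ such that $S^+=F-\hat F$ is independent of $\hat F$ and has variance one.
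4. The relay observes $U^+=\sqrt\alpha S^++W^+$ and forms $\hat S^+=\mathbb E[S^+\mid G,\hat F,U^+]$.

Both test channels exist by (6). Let $\tilde T$ be the conditional expectation of $T$ given the source's variables. These are $S^\circ$, the current and earlier values of $S$, and the earlier values of $Z,\hat T,\hat F$.

**Lemma 1.** *Suppose that $\Delta>0$ and (5) holds.*

*(a) The pair $(S^+,\hat S^+)$ satisfies (7), and*
$$P\hat S^+=G-P\eta\hat F+s\sqrt\alpha\,U^+.\tag{9}$$

*(b) If $U'=\sqrt{\alpha'}S^++W'$, with $\alpha'>\alpha$ and independent standard Gaussian noise $W'$, then*
$$I(F;\hat F)<I(\hat F;G)+I(U';G,\hat F).$$

*(c) At every step, $I(T;\hat T)<I(\hat T;\tilde T)+C(\beta)$.*

*Proof.* (a) By Bayes' rule, the density of $S^+$ at $t$, given $(G,\hat F)$, is proportional to
$$\exp\left(-\frac{(t+\hat F-G)^2}{2s}-\frac{t^2}2+\frac{(t+\hat F)^2}{2(s+\nu)}\right).$$
By (6), its variance is $\sigma^2$ and the coefficient of $t$ in the exponent is $(G-P\eta\hat F)/s$. Observing $U^+$ raises the inverse variance to $P/s$ and adds $\sqrt\alpha U^+$ to that coefficient. This proves (a).

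(b) Since $G\to F\to\hat F$ is a Markov chain,
$$I(F;\hat F)-I(\hat F;G)=I(F;\hat F\mid G)=\tfrac12\log(s/\sigma^2)=C(\alpha\eta).$$
Also $I(U';G,\hat F)=\frac12\log\frac{1+\alpha'}{1+\alpha'\sigma^2}$. This is strictly increasing in $\alpha'$ and equals $C(\alpha\eta)$ at $\alpha'=\alpha$.

(c) Let $p=\operatorname{Var}(T-\tilde T)$. Observing $\hat T$ is equivalent to observing $T$ in independent noise of variance $1/\lambda$. Hence
$$I(T;\hat T)-I(\hat T;\tilde T)=C(\lambda p).$$
At the first step, $p=\alpha s^2/A$, so $\lambda p=\theta\Delta/A<\beta$.

By (9), the next value of $T$ is $(T+s\sqrt\alpha W^+)/\sqrt A$ plus terms known to the source. Of the source's new variables, only $\hat T$ gives further information about $T$. Therefore
$$p^+=\frac1A\left(\frac p{1+\lambda p}+\alpha s^2\right).$$
If $\lambda p<\beta$, then (5) and (6) give $\lambda p^+<\big(\beta/(1+\beta)+\theta\Delta\big)/A<\beta$. Induction completes the proof. ∎

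### B. A Lower Bound on Capacity

We realize the test channels with the following construction from [18], [19].

**Lemma 2.** *Let $(\mathbf t_i,\tau_i)_{i\ge1}$, ordered by $\tau_i$, be a Poisson process on $\mathbb R^n\times(0,\infty)$ with intensity $\mu\times\mathrm{Leb}$, where $\mu$ is a probability measure. Given an independent input $\boldsymbol\xi$ and a positive conditional density $f(\cdot\mid\boldsymbol\xi)$ with respect to $\mu$, select the point $(\mathbf t,\tau)$ that minimizes $\tau_i/f(\mathbf t_i\mid\boldsymbol\xi)$.*

*Then $\mathbf t$ has conditional law $f(\cdot\mid\boldsymbol\xi)\,d\mu$, and $\tau/f(\mathbf t\mid\boldsymbol\xi)$ is exponential with mean one. Given $(\boldsymbol\xi,\mathbf t,\tau)$, the other points form a Poisson process with intensity at most $\mu\times\mathrm{Leb}$.*

*Proof.* Given $\boldsymbol\xi$, the points $(\mathbf t_i,\tau_i/f(\mathbf t_i\mid\boldsymbol\xi))$ form a Poisson process with intensity $f\mu\times\mathrm{Leb}$. The selected point is its first arrival. Given that arrival, the others form the same process restricted to later times. ∎

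**Theorem 1.** *Let $\rho\in[0,1)$, $\eta\in(0,1)$ and $0<\beta<b$ satisfy (5). Then*
$$r_{\rm FB}\ge\min\left\{\alpha+\gamma s,\ \frac{Q_\rho-(1+2\kappa)\beta}{1+\beta}\right\}.\tag{10}$$
*For the digital link, if (5) holds and $0<C(\beta)<R_0$, then*
$$r^{\rm d}_{\rm FB}\ge\min\left\{a+gs,\ \frac{Q-\beta}{1+\beta}\right\}.\tag{11}$$

*Proof.* We may assume $\Delta>0$. Otherwise, replace $\eta$ by a number slightly below $\eta_0$, which preserves (5) and does not decrease the claimed rate.

We may also allow input powers $1+\epsilon$ and give the relay an SNR $\alpha'>\alpha$. To justify this, design the code for $(t^2a,tb,tg)$ with $t<1$, scale the inputs by $\sqrt t$, and let $t\to1$. The hypotheses are strict inequalities and the rate is continuous.

*Codebooks.* Use $B$ blocks of length $n$. One copy of the recursion runs on the odd blocks and another on the even blocks. After block $j$, the relay chooses a quantization index $J_j$. Before block $j\ge3$, the source chooses an index $K_j$. Define the history
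$$H_j=(J_1,\dots,J_{j-2},K_3,\dots,K_j),$$
which is empty for $j\le2$. Generate the following objects independently and reveal them to all terminals:

- vectors $\mathbf S_1^\circ,\mathbf S_2^\circ$ with i.i.d. $\mathcal N(0,1-\sigma^2)$ entries, and standard Gaussian vectors $\boldsymbol\Theta_1(m),\boldsymbol\Theta_2(m)$ for each of $e^{nBR}$ messages;
- a Poisson process for each of the indices $J_j$ and $K_j$, with $\mu$ the $n$-fold law of $\hat T$ and $\hat F$, respectively;
- for each block $j$, a standard Gaussian vector $\mathbf q_j(J_{j-1})$ for each value of $J_{j-1}$, with a single vector for $j=1$;
- for each block $j$, a standard Gaussian vector $\mathbf c_j(H_{j-1})$ for each value of $H_{j-1}$;
- for each block $j\ge3$, a uniformly random orthogonal matrix $\mathbf O_j(H_j)$ for each value of $H_j$.

*Transmission.* Start with $\mathbf S_j=\mathbf S_j^\circ+\sigma\boldsymbol\Theta_j(m)$ for $j=1,2$. In block $j$, send
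$$\mathbf x_j=\rho\,\mathbf c_j+\sqrt{1-\rho^2}\,\mathbf S_j,\qquad \sqrt b\,\mathbf v_j=\sqrt{b-\beta}\,\mathbf c_j+\sqrt\beta\,\mathbf q_j.$$
With $\phi=\rho\sqrt g+\sqrt{b-\beta}$, the destination receives
$$\mathbf y_j=\sqrt\gamma\,\mathbf S_j+\phi\,\mathbf c_j+\sqrt\beta\,\mathbf q_j+\mathbf Z_j.\tag{12}$$
The relay subtracts the contribution of $\mathbf c_j$ and obtains $\mathbf U'_j=\sqrt{\alpha'}\mathbf S_j+\mathbf W'_j$. By scaling this and adding independent noise, it also forms $\mathbf U_j=\sqrt\alpha\mathbf S_j+\mathbf W_j$.

*The relay after block $j$.* For $j\ge3$, the relay first decodes $K_j$. Among the points with $\tau\le e^{n(I(F;\hat F)+\epsilon)}$, it seeks the unique one whose value $\hat{\mathbf F}$ and associated rotation $\mathbf O_j$ pass two tests:
$$\hat{\mathbf F}\text{ matches }\mathbf G_{j-2},\qquad \mathbf O_j^T\mathbf U'_j\text{ matches }(\mathbf G_{j-2},\hat{\mathbf F}).$$
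Following (9), it sets
$$P\hat{\mathbf S}_j=\mathbf O_j(\mathbf G_{j-2}-P\eta\hat{\mathbf F}_{j-2})+s\sqrt\alpha\,\mathbf U_j.$$
For $j=1,2$ it uses the initial estimate of Section III-A instead. It then quantizes $\mathbf T_j=P\hat{\mathbf S}_j/\sqrt A$ using Lemma 2. This yields $J_j$, $\hat{\mathbf T}_j$ and $\mathbf G_j=\mathbf T_j-\hat{\mathbf T}_j$.

*The source after block $j+1$.* The source first decodes $J_j$. Among the points with $\tau\le e^{n(I(T;\hat T)+\epsilon)}$, it seeks the unique one whose value $\hat{\mathbf T}$ and associated vector $\mathbf q_{j+1}$ pass two tests:
$$\hat{\mathbf T}\text{ matches }\tilde{\mathbf T}_j,\qquad \mathbf q_{j+1}\text{ matches }\mathbf y_{j+1}-\sqrt\gamma\mathbf S_{j+1}-\phi\mathbf c_{j+1}.$$
It already knows $\mathbf q_j$, so it knows $\mathbf Z_j$ from (12). It forms $\mathbf F_j$ by (8) and quantizes it using Lemma 2, obtaining $K_{j+2}$ and $\hat{\mathbf F}_j$. It then sets
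$$\mathbf S_{j+2}=\mathbf O_{j+2}(H_{j+2})\,(\mathbf F_j-\hat{\mathbf F}_j).\tag{13}$$

A terminal aborts and stays silent if decoding fails or if its next block would have energy above $n(1+\epsilon)$.

*Distribution of the signals.* Consider the ideal system in which both terminals are told the correct indices and never abort. The actual system agrees with it until the first decoding error or abort, so it suffices to bound these events in the ideal system.

There, each selected $\mathbf q_j$, $\mathbf c_j$ and $\mathbf O_j$ is independent of everything that determined its index. Put $\boldsymbol\Omega_1=\boldsymbol\Omega_2=\mathbf I$ and $\boldsymbol\Omega_{j+2}=\mathbf O_{j+2}\boldsymbol\Omega_j$. The noises and test channels are rotationally invariant. Hence, after the vectors of block $j$ are multiplied by $\boldsymbol\Omega_j^T$, each of the two recursions consists of $n$ independent copies of the scalar recursion. The source computes $\tilde{\mathbf T}_j$ coordinatewise in this frame and rotates it back.

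In particular, $\mathbf S_j,\mathbf c_j,\mathbf q_j,\mathbf Z_j$ are independent standard Gaussian vectors. The energy limits therefore hold with probability tending to one.

*Decoding the indices.* By Lemma 2 and the law of large numbers, the correct point meets its bound on $\tau$ and passes both tests with probability tending to one.

The signals depend on a Poisson process only through the selected value and through the choice among i.i.d. codebook entries. Given the signals, the wrong points are therefore still dominated by a Poisson process of intensity $\mu\times\mathrm{Leb}$. Their rotations and codewords are unused, independent entries. By (1), the expected numbers of wrong points accepted by the relay and by the source are at most
$$e^{n[I(F;\hat F)-I(\hat F;G)-I(U';G,\hat F)+3\epsilon]+o(n)}\quad\text{and}\quad e^{n[I(T;\hat T)-I(\hat T;\tilde T)-C(\beta)+3\epsilon]+o(n)}.$$
For fixed $B$ and small $\epsilon$, both tend to zero by Lemma 1.

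*Decoding the message.* For each message $m'$, the destination runs the source's algorithm on the received sequence. This produces $\mathbf S'_j$, $\mathbf c'_j$ and $H'_j$. It accepts $m'$ if the run does not abort and, in every block,
$$\|\mathbf S'_j\|^2\le2n\qquad\text{and}\qquad\sqrt\gamma\mathbf S'_j+\phi\mathbf c'_j\text{ matches }\mathbf y_j.$$
The true message is accepted with probability tending to one. Put
$$R_1=\tfrac12\log A,\qquad R_2=C\left(\frac{\gamma+\phi^2}{1+\beta}\right).$$
The number $R_2$ is the mutual information used in the matching test.

Fix $m'\ne m$. Let $i\in\{2,\dots,B\}$ be the last block for which $H'_i=H_i$. For $j+2\le i$, the two runs use the same $\mathbf c_j,\mathbf q_j,\hat{\mathbf T}_j,\hat{\mathbf F}_j$ and $\mathbf O_{j+2}$. By (12), their inferred noises differ by $-\sqrt\gamma(\mathbf S'_j-\mathbf S_j)$. Equations (8) and (13) then give
$$\mathbf S'_{j+2}-\mathbf S_{j+2}=\sqrt A\,\mathbf O_{j+2}(\mathbf S'_j-\mathbf S_j).$$
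Acceptance thus requires $\|\mathbf S'_l-\mathbf S_l\|^2\le8nA^{-i_l}$ for $l=1,2$, where $i_l=\lfloor(i-l)/2\rfloor$ and $i_1+i_2=i-2$. Multiplying the volumes of these balls by the maximum of the Gaussian density bounds the probability of this event by
$$(8e/\sigma^2)^n e^{-n(i-2)R_1}.$$

For $j\ge i+2$, both $H'_{j-1}\ne H_{j-1}$ and $H'_j\ne H_j$. The wrong run then uses a rotation and a vector $\mathbf c'_j$ that are independent of the true signals and of its own past. Conditionally on these, $\sqrt\gamma\mathbf S'_j+\phi\mathbf c'_j$ is spherically symmetric. By (1), block $j$ passes with conditional probability at most $e^{-n(R_2-\epsilon)+o(n)}$.

Summing over $i$, the probability of accepting $m'$ is at most
$$B\,(8e/\sigma^2)^n\,e^{-n(B-3)(\min\{R_1,R_2\}-\epsilon)+o(n)}.$$
For $R<\min\{R_1,R_2\}$, choose $B$ large and then $\epsilon$ small. The union bound over messages tends to zero as $n\to\infty$. Fixing a good realization of the codebooks and of the relay's added noise gives a deterministic code.

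Finally, $\sqrt{b-\beta}\ge\sqrt b-\beta/\sqrt b$ implies $\gamma+\phi^2\ge Q_\rho-(1+2\kappa)\beta$. This proves (10).

*The digital link.* Send $\mathbf x_j=\mathbf S_j$. Replace $\mathbf q_j$ and $\mathbf c_j$ by uniformly random labels of rates $C(\beta)$ and $R_0-C(\beta)$, sent over the link. The source's second test becomes equality of the first label. The destination checks equality of the second label and that $\mathbf S'_j$ matches $\mathbf y_j$. The same analysis applies with $R_2=C(g)+R_0-C(\beta)$, which gives (11). ∎

Taking $\eta=\eta_0$ and letting $\beta\to0$ gives a simpler bound.

**Corollary 1.** *For every $\rho\in[0,1)$, we have $r_{\rm FB}\ge\min\{Q_\rho,\ \alpha+\gamma-\gamma\eta_0\}$. For the digital link, $r^{\rm d}_{\rm FB}\ge\min\{Q,\ a+g-g\eta_0\}$.*

## IV. Upper Bounds on Capacity

### A. An Entropy Inequality

Both upper bounds follow from the next lemma. The coupling in its proof is that of [20] when one of the two noises is conditionally Gaussian. With feedback, neither need be.

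**Lemma 3.** *Let $X,W,Z$ be pairwise orthogonal, with $\mathbb EX^2\le1$ and $\mathbb EW^2=\mathbb EZ^2=1$. Put $U=\sqrt\alpha X+W$ and $Y=\sqrt\gamma X+Z$, where $\alpha,\gamma\ge0$. Let $\mathcal T'$ determine $X$ and $\mathcal T$. Suppose that $W$ and $Z$ are independent given $\mathcal T'$, with finite conditional entropies. If $r\ge0$ and $\Lambda>\gamma$ satisfy*
$$C(r)\le C(\alpha)+h(Y\mid\mathcal T)-h(U\mid\mathcal T)+h(W\mid\mathcal T'),\tag{14}$$
$$h(W\mid\mathcal T')+h(Z\mid\mathcal T')\ge C(r)-C(\Lambda),\tag{15}$$
*then $r\le\min\{\Lambda,\ \alpha+\gamma-\alpha\gamma/\Lambda\}$.*

*Proof.* The left side of (15) is nonpositive, so $r\le\Lambda$. Put $\omega=(1+r)/(1+\Lambda)$.

Let $N_1,N_2$ be standard Gaussians with correlation $c\in[0,1)$, independent of $\mathcal T'$. For each value of $\mathcal T'$, choose increasing maps $\psi,\chi$ such that $\tilde W=\psi(N_1)$ and $\tilde Z=\chi(N_2)$ have the conditional laws of $W$ and $Z$. These laws have densities, so the maps are injective and
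$$I(\tilde W;\tilde Z\mid\mathcal T')=-\tfrac12\log(1-c^2).$$
A change of variables gives $\mathbb E\log\psi'(N_1)=h(W\mid\mathcal T')$ and $\mathbb E\log\chi'(N_2)=h(Z\mid\mathcal T')$.

Let $\Phi_t$ be the bivariate standard normal distribution function with correlation $t$, and let $\mathbb E_t$ denote expectation under it. The derivative of $\Phi_t$ in $t$ is its density. Hoeffding's covariance identity therefore gives, for each value of $\mathcal T'$,
$$\operatorname{Cov}(\tilde W,\tilde Z\mid\mathcal T')=\iint(\Phi_c-\Phi_0)\,d\psi\,d\chi\ \ge\int_0^c\mathbb E_t[\psi'(N_1)\chi'(N_2)]\,dt.$$
The inequality discards the singular parts of $d\psi$ and $d\chi$. By Jensen's inequality and (15),
$$\mathbb E\operatorname{Cov}(\tilde W,\tilde Z\mid\mathcal T')\ge c\,e^{h(W\mid\mathcal T')+h(Z\mid\mathcal T')}\ge c\sqrt\omega.\tag{16}$$

Put $\tilde U=\sqrt\alpha X+\tilde W$ and $\tilde Y=\sqrt\gamma X+\tilde Z$. Given $\mathcal T$, they have the same marginal laws as $U$ and $Y$. For $\tau\ge0$, it follows that
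$$\begin{aligned}h(Y\mid\mathcal T)-h(U\mid\mathcal T)&=h(\tilde Y\mid\tilde U,\mathcal T)-h(\tilde U\mid\tilde Y,\mathcal T)\\&\le\tfrac12\log\mathbb E(\tilde Y-\tau\tilde U)^2-h(\tilde W\mid\tilde Z,\mathcal T')\\&=\tfrac12\log\frac{\mathbb E(\tilde Y-\tau\tilde U)^2}{1-c^2}-h(W\mid\mathcal T').\end{aligned}$$
The original noises have zero conditional covariance, so (16) gives
$$\mathbb E(\tilde Y-\tau\tilde U)^2\le(\sqrt\gamma-\tau\sqrt\alpha)^2+1+\tau^2-2\tau c\sqrt\omega.$$
Take $\tau=(\sqrt{\alpha\gamma}+c\sqrt\omega)/(1+\alpha)$ and use (14). Then
$$(1+r)(1-c^2)\le1+\alpha+\gamma-2c\sqrt{\alpha\gamma\omega}-c^2\omega.$$
Since $1+r-\omega=\omega\Lambda$, this is
$$\alpha+\gamma-r\ge2c\sqrt{\alpha\gamma\omega}-c^2\omega\Lambda.\tag{17}$$

Suppose that $r>\alpha+\gamma-\alpha\gamma/\Lambda$. Since $\Lambda\ge r$, we get $(\Lambda-\alpha)(\Lambda-\gamma)>0$. Thus $\Lambda>\alpha$ and $r>\gamma\ge\alpha\gamma/\Lambda$. Hence
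$$c^2=\frac{\alpha\gamma}{\omega\Lambda^2}=\frac{\alpha\gamma/\Lambda^2+\alpha\gamma/\Lambda}{1+r}<1$$
is an admissible choice. It makes the right side of (17) equal to $\alpha\gamma/\Lambda$, a contradiction. ∎

In the two applications below, all entropies of output sequences are finite. They are bounded above by the power constraints and below by the fresh noise in each output. Conditioning on $d^n$ changes them by at most $nR_0$.

### B. The Relay Channel without Feedback

For the digital link, El Gamal, Gohari and Nair [9, Proposition 2] proved a bound that in our notation reads
$$r_0^{\rm d}\le\min\{Q,\ a+g-ag/Q\}.\tag{18}$$
The next bound is a closed-form variant of their full-duplex result [9, Theorem 2]. It uses their auxiliary variable, and we include a proof only to have it in the form we need.

**Proposition 1.** *For the channel (2) without feedback,*
$$r_0\le\bar r:=\max_{0\le\rho\le1}\min\{Q_\rho,\ \alpha+\gamma-\alpha\gamma/Q_\rho\}.$$

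*Proof.* Fix a code and define $r$ by $nC(r)=I(m;y^n)$. By Fano's inequality, it suffices to bound $r$.

Let $\rho'=\frac1n\sum_k\mathbb E\,x[k]v[k]$ and $\rho=|\rho'|$. The average power of $x[k]-\rho'v[k]$ is at most $1-\rho^2$, and $u^{k-1}$ determines $v[k]$. Hence
$$h(u^n)\le nC(\alpha),\qquad h(y^n)\le nC(Q_\rho).$$

Let $k$ be an independent uniform time index. Put $\mathcal T=(k,u^{k-1},y_{k+1}^n)$, $\mathcal T'=(m,\mathcal T)$, $W=w[k]$ and $Z=z[k]$. Let $X=(x[k]-\rho'v[k])/\sqrt{1-\rho^2}$, with $X=0$ if $\rho=1$. Without feedback, $Z$ is independent of $(W,\mathcal T')$, so $h(Z\mid\mathcal T')=0$.

Telescoping the entropies $h(u^{l},y_{l+1}^n)$ over $l$, with and without conditioning on $m$, gives
$$h(y^n)-h(u^n)=n[h(Y\mid\mathcal T)-h(U\mid\mathcal T)],$$
$$h(y^n\mid m)-h(u^n\mid m)=-n\,h(W\mid\mathcal T').$$
Since $h(u^n\mid m)=0$, we have $C(r)=h(y^n)/n+h(W\mid\mathcal T')$. Thus (14) and (15) hold with $\Lambda=Q_\rho>\gamma$, and Lemma 3 applies. ∎

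### C. The Digital Link with Feedback

**Theorem 2.** *For the relay with a digital link and destination-to-source feedback,*
$$r^{\rm d}_{\rm FB}\le r^*:=\min\left\{Q,\ a+g-\frac{ag}{a+(1+a)Q}\right\}.$$

*Proof.* Fix a code and define $r$ by $nC(r)=I(m;y^n,d^n)$. Again it suffices to bound $r$. For an independent uniform time index $k$, put
$$\mathcal T=(k,d^n,y^{k-1},u_{k+1}^n),\qquad\mathcal T'=(m,\mathcal T),$$
and $(X,W,Z)=(x[k],w[k],z[k])$. Note that the time order is the reverse of that in Proposition 1.

With $p_0$ the standard normal density, the joint density of $(m,d^n,u^n,y^n)$ is
$$p(m)\,\mathbf 1\{d^n=d^n(u^n)\}\prod_{l=1}^np_0\big(u[l]-\sqrt a\,x[l]\big)\,p_0\big(y[l]-\sqrt g\,x[l]\big),$$
where $x[l]$ is a function of $(m,y^{l-1},d^{l-1})$. Once $\mathcal T'$ is fixed, no factor involves both $u^k$ and $y_k^n$. These two sequences are therefore independent given $\mathcal T'$, and so are $W$ and $Z$.

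This independence and the chain rule give
$$n\,h(W\mid\mathcal T')=\sum_l h(u[l]\mid m,d^n,y^n,u_{l+1}^n)=h(u^n\mid m,d^n,y^n),\tag{19}$$
$$n\,h(Z\mid\mathcal T')=\sum_l h(y[l]\mid m,u^n,y^{l-1})=-h(u^n\mid m)\ge-nC(a).\tag{20}$$
In (20) we used $h(u^n,y^n\mid m)=0$. The same identity and (19) give
$$\begin{aligned}nC(r)&=I(m;u^n,y^n)-I(m;u^n\mid y^n,d^n)\\&=h(u^n,y^n)-h(u^n\mid y^n,d^n)+n\,h(W\mid\mathcal T')\\&=H(d^n)+h(y^n\mid d^n)+n\,h(W\mid\mathcal T').\end{aligned}\tag{21}$$

The first two terms in the last line sum to at most $nC(Q)$. Hence $C(r)-C(Q)\le h(W\mid\mathcal T')\le0$, and $r\le Q$. Adding (20) gives (15) with $1+\Lambda=(1+a)(1+Q)$.

Next, $H(d^n)=h(u^n)-h(u^n\mid d^n)$ and $h(u^n)\le nC(a)$. Telescoping $h(y^l,u_{l+1}^n\mid d^n)$ over $l$ gives
$$h(y^n\mid d^n)-h(u^n\mid d^n)=n[h(Y\mid\mathcal T)-h(U\mid\mathcal T)].$$
Substituting into (21) yields (14). Lemma 3 completes the proof. ∎

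## V. Specialized Results

### A. The Gain from Feedback

**Theorem 3.** *For all $a,b,g>0$, noiseless destination-to-source feedback strictly increases the capacity of the channel (2). More precisely, $r_{\rm FB}>\bar r\ge r_0$.*

*Proof.* Let $\rho$ attain the maximum that defines $\bar r$. Then $\rho<1$, since $\bar r>0$.

First suppose that $Q_\rho\le\alpha$. Since $\eta_0<1/2$, Corollary 1 gives $r_{\rm FB}\ge\min\{Q_\rho,\alpha+\gamma/2\}$ at every correlation. After a small increase in $\rho$, both terms exceed the original $Q_\rho$, which is at least $\bar r$.

Now suppose that $Q_\rho>\alpha$. Within this proof write $Q=Q_\rho$, and put $\eta=\alpha/Q$ and $\xi=\gamma/Q$. Both lie in $(0,1)$. The function $f(\rho)=\alpha+\gamma-\alpha\gamma/Q_\rho$ satisfies $Q-f(\rho)=Qs(1-\xi)>0$. Hence
$$\bar r=f(\rho)=\alpha+\gamma s=A-1,$$
and $\rho$ is a local maximizer of $f$. So either $\rho=0$, or
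$$f'(\rho)=-\frac{2\rho Q}{1-\rho^2}(\eta+\xi-2\eta\xi)+2\sqrt{gb}\,\eta\xi=0.$$
The latter equation says that $\kappa=\eta\xi^2/\big(s\xi+\eta(1-\xi)\big)$. In both cases,
$$\kappa s\le\eta\xi.\tag{22}$$

Choose
$$\beta=\frac{Q-\bar r}{A+2\kappa}=\frac{Qs(1-\xi)}{A+2\kappa}>0.$$
Then both terms in (10) equal $\bar r$. We show that $\beta<b$ and that (5) holds.

By (3), $b=Q(1-\xi)/(1+\kappa)^2$. By (22), $s(1+\kappa)<1$, so $s(1+\kappa)^2<1+\kappa\le A+2\kappa$. This proves $\beta<b$.

For (5), put $L=\bar r+A\beta=Q-2\kappa\beta\le Q$. Since $1+L=A(1+\beta)$ and $A\ge1$,
$$\beta\left(A-\frac1{1+\beta}\right)=\frac{A\beta L}{1+L}\ge\frac{Qs(1-\xi)\,L}{(1+2\kappa)(1+Q)}.$$
Substituting $\alpha=\eta Q$ and $\gamma=\xi Q$ into (4) gives
$$\theta=\frac{Qs}{1+Q},\qquad\Delta<Qs^2(1-\xi).$$
It therefore suffices to show that $L\ge Qs^2(1+2\kappa)$. Since $\beta\le Qs(1-\xi)$, we have $L\ge Q\big(1-2\kappa s(1-\xi)\big)$. So it suffices that $2\kappa s(1+s-\xi)\le1-s^2$. This follows from (22):
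$$2\kappa s(1+s-\xi)\le2\eta\,\xi(1+s-\xi)\le\frac{\eta(1+s)^2}2\le\eta(1+s)=1-s^2.$$

Both conditions are strict, so they survive a small decrease in $\eta$ and in $\beta$. That decrease makes both terms in (10) strictly larger than $\bar r$. ∎

### B. Distance from the Cut-Set Bound

**Theorem 4.** *For all $a,b,g>0$, the capacity of the channel (2) with noiseless destination-to-source feedback is less than 0.1 bit below the cut-set bound.*

*Proof.* Apply Corollary 1 at the correlation $\rho<1$ that attains $r_{\rm CS}$. With $\eta=\eta_0$ and $\Gamma=\gamma\eta$, it gives
$$\frac{1+r_{\rm CS}}{1+r_{\rm FB}}\le1+\frac\Gamma A.$$
Put $t=\sqrt{\eta/s}\in(0,1)$ and $\ell=(1-t)\sqrt{1+t^2}$. The equation $\Delta=0$ becomes $\Gamma=\alpha(1+t^2)(1-Pt^2)$. Since $1/P+Pt^2\ge2t$,
$$\frac\Gamma P=(1+t^2)\left(1+t^2-\frac1P-Pt^2\right)\le\ell^2.$$
By convexity of $x\mapsto x^{-2}$,
$$\frac A\Gamma=\frac P\Gamma+\frac1{t^2}\ge\frac1{\ell^2}+\frac1{t^2}\ge\frac8{(\ell+t)^2}.$$
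Finally, $\ell+t\le1+(1-t)t^2/2\le29/27$. Thus $1+\Gamma/A<1.145<2^{0.2}$. ∎

Table I compares the bounds for equal gains.

**Table I. Bounds for $a=b=g=1$ (rounded)**

| Bound | Effective SNR | Bits |
|---|---|---|
| One-tap relay with feedback [11], [12] | 1.414 | 0.636 |
| Upper bound without feedback (Proposition 1) | 1.540 | 0.672 |
| Lower bound with feedback (Corollary 1) | 1.715 | 0.721 |
| Cut-set bound | 2 | 0.792 |

**Remark 1.** The conclusion of Theorem 4 is false without feedback. For $a=b=g$, Proposition 1 gives
$$r_0\le a\max_\rho\tfrac12(1-\rho^2)(3+\rho)<1.54a,$$
while $r_{\rm CS}=2a$. The gap exceeds 0.18 bit for large $a$.

### C. Capacity with a Digital Link

**Theorem 5.** *Consider the relay with a digital link, with $a,g,R_0>0$, and let $r^*$ be as in Theorem 2.*

*(a) We have $r^*/1.08\le r^{\rm d}_{\rm FB}\le r^*$. Consequently, $C(r^*)$ exceeds the feedback capacity by at most 8% and by less than 0.056 bit.*

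*(b) If $Q\le a+g-g\eta_0$, the feedback capacity is exactly $C(g)+R_0$. This threshold is larger than $\max\{a,g\}$.*

*(c) Feedback strictly increases capacity if and only if $Q>a$.*

*(d) The asymptotic equivalence*
$$a+g-r^{\rm d}_{\rm FB}\ \sim\ \frac{ag}{a+(1+a)Q}$$
*holds in each of three limits, with the other two of $a,g,R_0$ fixed: $a\to0$; $R_0\to\infty$; and $g\to0$ with $R_0>C(a)$.*

*Proof.* We first show that $r=a+gs$ satisfies $r\le r^{\rm d}_{\rm FB}$ whenever
$$r\le Q\qquad\text{and}\qquad\frac a\eta-a+gs(a+\eta)\le PQ.\tag{23}$$
If $\Delta\le0$, then $\eta\ge\eta_0$ and Corollary 1 suffices.

If $\Delta>0$, take $\beta=\Delta/A$. By (4), the left side of the second inequality in (23) equals $P(r+\Delta)$. Therefore
$$\frac1{1-\theta}=\frac{a+\eta}{P\eta}<A+\Delta\le1+Q.$$
The left side of (5) equals $\Delta\big(1-1/(A+\Delta)\big)$, so (5) holds. Moreover, $(1+r)(1+\beta)=A+\Delta\le1+Q$. Since $\Delta>0$ implies $r>g$, this also gives $C(\beta)<R_0$. The claim now follows from (11).

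Put $\eta_c=a/(a+PQ)$, so that $r^*=\min\{Q,\ a+g-g\eta_c\}$. The second inequality in (23) is equivalent to
$$gs(a+\eta)\le a\left(\frac1{\eta_c}-\frac1\eta\right).\tag{24}$$

(a) Let $\delta=0.08$ and $r=r^*/(1+\delta)<Q$. If $r\le a+g-g\eta_0$, use Corollary 1. Otherwise $r=a+gs$ for some $\eta\in(0,\eta_0)$. Then $\Delta>0$ and $r>g$, so $\eta-\eta_c\ge\delta r/g>\delta$. The right side of (24) is therefore at least $a\delta/\big(\eta(\eta-\delta)\big)$.

Put $\ell=\eta(a+\eta)$. The condition $\Delta>0$ gives
$$gs(a+\eta)<\frac{a(s^2-\ell)\ell}{\eta^2s}\le\frac{as^3}{4\eta^2}.$$
So (24) holds if $(1-\eta)^3(1-\delta/\eta)\le4\delta=0.32$. On $(\delta,1)$, the left side is largest at the positive root of $3\eta^2-2\delta\eta-\delta=0$. That root is $0.1921\ldots$, and the value there is below $0.31$. This proves the bound on $r^{\rm d}_{\rm FB}$. The statements about rates follow from the concavity of $C$ and from $\frac12\log_21.08<0.056$.

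(b) This follows from Corollary 1 and Theorem 2. The threshold exceeds $a$ because $\eta_0<1$, and it exceeds $g$ because $g\eta_0<a$.

(c) If $Q\le a$, decode-and-forward achieves the cut-set rate $C(Q)$ without feedback [5], [9, Remark 14]. If $Q>a$, take $\eta=a/Q$. Then $r=a+g-ag/Q<Q$, and $r\ge r^{\rm d}_0$ by (18). Also
$$\frac a\eta-a+gs(a+\eta)<Qs+Q(a+\eta)=PQ.$$
Both inequalities in (23) are strict. A slightly smaller $\eta$ is therefore admissible, and $r^{\rm d}_{\rm FB}>r$.

(d) Theorem 2 gives $a+g-r^{\rm d}_{\rm FB}\ge g\eta_c$. In each limit, eventually $a+g<Q$, and hence $\eta_c<1/2$. Fix $\delta\in(0,1)$ and take $\eta=(1+\delta)\eta_c$. Condition (24) becomes
$$\frac{gs(a+\eta)}{a+PQ}\le\frac\delta{1+\delta}.$$
The left side tends to zero in each limit. So eventually $a+g-r^{\rm d}_{\rm FB}\le(1+\delta)g\eta_c$, and $\delta$ is arbitrary. ∎

**Remark 2.** The quantity $a+g$ is the SNR of a receiver that sees both outputs. By (18) and Theorem 5(d), as $R_0\to\infty$ feedback asymptotically reduces the shortfall from this SNR by a factor of at least $1+a$.

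## VI. Concluding Remarks

For the three-terminal Gaussian relay channel with independent white noises and nonzero gains, a noiseless link from the destination to the source always increases capacity. It also comes within 0.1 bit of what complete feedback achieves. With a digital relay link, one closed-form expression gives the feedback capacity to within 8%.

The exact feedback capacity of the channel (2) remains open, as does that of the digital-link model outside the range of Theorem 5(b). The proof of Theorem 2 uses the fact that the destination observes the relay's transmission exactly, so it does not apply to (2). Our scheme also makes no use of analog forwarding, and we do not claim that it outperforms the filter-and-forward schemes of [11], [12] for all gains. Combining the two approaches, and treating noise with memory, are natural next steps.
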